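\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ff}{\mathcal F}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\af}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}

\title{Probabilistic morphisms and doubly transitive groups of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be the group generated by the flows of a set of smooth vector fields on a closed connected manifold of dimension at least two. Assume that $G$ can move any pair of distinct points to any other such pair. We prove that, unless $G$ is finite dimensional, its $C^\infty$-closure contains all locally supported flows of one of Cartan's four geometries: smooth, volume, symplectic or contact. (The volume and symplectic forms may be defined only up to locally constant factors.) The proof is a microlocal analysis of the orthogonal projection onto an invariant Lie algebra. We then represent probabilistic morphisms with continuous positive densities, exactly, by random elements of $G$. If $G$ preserves a smooth measure, the doubly stochastic ones are represented, and the inverse random mapping gives the posterior. If it preserves none, all are represented precisely when $G$ is infinite dimensional. For Hamiltonian vector fields, double transitivity is also necessary.
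\end{abstract}

\section{Introduction}

A statistical model says how the data are distributed for each value of the parameter. A mechanism says more: it produces the data from the parameter and from a noise that does not depend on the parameter. In the language of Jost, L\^e and Tran \cite{JLT}, the first object is a probabilistic morphism and the second is a random mapping. They recall the inverse problem of writing a given probabilistic morphism as a random mapping \cite[\S 2.2]{JLT}, and they treat the posterior as a morphism in the opposite direction \cite[\S 3.2]{JLT}.

The inverse problem has been solved, under suitable hypotheses, with continuous maps by Blumenthal and Corson \cite{BC}, with measurable maps by Kifer \cite{Kifer}, and with smooth or $C^k$ maps in \cite{Quas,JMPR}. Jost, Kell and Rodrigues \cite{JKR} obtained random diffeomorphisms for certain small perturbations of a diffeomorphism. These constructions adapt the maps to the model. Here we prescribe the available motions in advance, for instance the flows of finitely many vector fields, and we randomize only their order and durations. We show that this infinite dimensional problem is governed by the motion of two points.

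Throughout, $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge2$, and $\Ff$ is a set of smooth vector fields on $M$. We put
\[
G=\{e^{t_1X_1}\circ\cdots\circ e^{t_kX_k}\mid k\ge 0,\ X_i\in\Ff,\ t_i\in\R\},
\qquad \Ff_G=\{g_*X\mid g\in G,\ X\in\Ff\},
\]
and we denote by $\g$ the $C^\infty$-closure of the linear span of $\Ff_G$. This is a Lie algebra, and its flows lie in the $C^\infty$-closure $\overline G$ of $G$. The dimension of $G$ means that of $\g$. We call $G$ \emph{doubly transitive} if it is transitive on ordered pairs of distinct points.

\begin{remark}\label{rem:two}
(1) By the orbit theorem, $G$ is doubly transitive if and only if
\begin{equation}\label{eq:two}
\{(X(x),X(y))\mid X\in\g\}=T_xM\oplus T_yM\qquad\text{for all }x\neq y .
\end{equation}
Thus H\"ormander's bracket condition for the motion of two distinct points is sufficient.

(2) If $M$ and $\Ff$ are real analytic, $\g$ is the closure of the Lie algebra $\mathfrak l$ generated by $\Ff$. Indeed, let $X\in\Ff$, $Y\in\mathfrak l$, and let $\alpha$ be a distribution annihilating $\mathfrak l$. The function $t\mapsto\alpha((e^{tX})^*Y)$ is analytic and has zero Taylor series, so the closure of $\mathfrak l$ is $G$-invariant.
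\end{remark}

A \emph{smooth measure} is a probability measure with a smooth positive density. A \emph{flat family} of volume forms, or of symplectic forms, consists of such forms $\omega_U$ on the sets of an open cover, any two of which differ by a locally constant factor. A diffeomorphism preserves the family if it does so up to locally constant factors.

\begin{theorem}[Main Theorem]\label{thm:main}
The group $G$ is doubly transitive and $\dim\g=\infty$ if and only if one of the following holds.
\begin{itemize}
\item[(W)] $\g$ consists of all smooth vector fields.
\item[(S)] $n\ge3$, $G$ preserves a flat family of volume forms, and $\g$ contains every divergence free field with compact support in a coordinate ball.
\item[(H)] $G$ preserves a flat family of symplectic forms, and $\g$ contains the Hamiltonian field of every function with compact support in a coordinate ball.
\item[(K)] $\g$ consists of all contact vector fields of a contact structure.
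\end{itemize}
In these cases $G$ is $k$-transitive for every $k$. If $G$ is doubly transitive and preserves a smooth measure $\mu$, then $\dim\g=\infty$, and (S) or (H) holds with local volumes proportional to $\mu$.
\end{theorem}

This is a Stone--Weierstrass theorem in which Lie brackets replace products and \eqref{eq:two} replaces separation of points. It has the following consequence for the inverse problem. We say that a probabilistic morphism $x\mapsto p(x,\cdot)\mu$ is \emph{represented in $G$} if there is a random $F\in G$ such that $F(x)$ has law $p(x,\cdot)\mu$ for every $x$.

\begin{theorem}\label{thm:rep}
Let $G$ be doubly transitive and let $\mu$ be a smooth measure. Consider continuous functions $p>0$ on $M\times M$ with $\int p(x,y)\,d\mu(y)=1$ for all $x$.

(1) Suppose that $G$ preserves $\mu$. Then $p$ is represented in $G$ if and only if $\int p(x,y)\,d\mu(x)=1$ for all $y$. If $F$ represents $p$, the posterior of the prior $\mu$ after seeing $y$ is
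\begin{equation}\label{eq:post}
\int_Bp(x,y)\,d\mu(x)=\mathbb P\{F^{-1}(y)\in B\}\qquad\text{for every }y\in M\text{ and every Borel set }B.
\end{equation}

(2) Suppose that $G$ preserves no smooth measure. Then all such $p$ are represented in $G$ if and only if $\dim\g=\infty$.
\end{theorem}

For Hamiltonian vector fields we also prove the converse of (1) (Corollary~\ref{cor:ham}).

Let us compare Theorem~\ref{thm:main} with earlier work. The finite dimensional doubly transitive Lie groups were classified by Tits, see \cite{Kramer}. The four geometries come from Cartan's list of primitive infinite Lie algebras, established over $\R$ in \cite{MT,Shnider}; see \cite{Omori} for its use in the theory of transformation groups. That list describes the Taylor series of $\g$ at a point. It does not produce a nonzero element of $\g$ with small support, and $G$ itself may consist of analytic maps. Passing from Taylor series to fields with small support is our main task.

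Related global results assume such flexibility from the start. Gromov's maximality theorem \cite[\S 3.4.4]{Gromov} concerns groups that contain all Hamiltonian diffeomorphisms. Agrachev and Caponigro \cite{AC} allow the fields to be multiplied by arbitrary functions. Agrachev and Sarychev \cite{AS} derive approximate controllability of diffeomorphisms from an approximation hypothesis on the Lie algebra. A finite dimensional analogue of our criterion is the tensor square test for quantum controllability \cite{ZS}. In the measurable setting, mixtures of measure preserving bijections were studied by Brown \cite{Brown} and Sudakov \cite{Sudakov}.

We write $\mu$ for a fixed smooth measure, $\dv$ for its divergence, and $H^k$ for Sobolev spaces. The symbol classes $S^k$ and operator classes $\Psi^k$ are of type $(1,0)$, and symbols need not be homogeneous. The \emph{isotropy algebra} of $\g$ at $x$ is $\h_x=\{DX(x)\mid X\in\g,\ X(x)=0\}$, and likewise for subalgebras. In Section~\ref{sec:geo} we find the invariant geometry. In Section~\ref{sec:proj} we study projections onto invariant spaces of sections and prove Theorem~\ref{thm:main}. In Section~\ref{sec:rep} we return to probabilistic morphisms.

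\section{Doubly transitive groups and their geometries}\label{sec:geo}

In this section we first recall two facts about flows. Then we apply Cartan's classification to the Taylor series of $\g$ (Proposition~\ref{prop:geo}), and we show that an invariant smooth measure forces $\dim\g=\infty$ (Lemma~\ref{lem:inf}).

\subsection{Flows and orbits}

The vector fields whose flows lie in $\overline G$ form a closed linear space. This follows from continuous dependence and the product formula $(e^{X/k}e^{Y/k})^k\to e^{X+Y}$, which holds in $C^\infty$ \cite[Chapter 8]{ASa}. The space contains $\Ff_G$, hence $\g$. Therefore every closed $G$-invariant subspace $\af\subset\g$ is invariant under the flows of $\g$, and $[\g,\af]\subset\af$.

By the orbit theorem \cite{Sussmann}, the orbits of $G$ in $M^k$, or in a tensor or Grassmann bundle, are immersed submanifolds. Their tangent spaces are spanned by the lifts of the fields in $\Ff_G$, equivalently of those in $\g$. Since $n\ge2$, the space of $k$ distinct points is connected. So $G$ is $k$-transitive if and only if the values of $\g$ at any $k$ distinct points can be prescribed. This gives \eqref{eq:two}.

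\begin{lemma}\label{lem:ext}
Let $\af\subset\g$ be closed and $G$-invariant, and let its values at $x$ span $T_xM$. A tensor or subspace at $x$ that is invariant under the isotropy algebra of $\af$ extends to a unique germ of an $\af$-invariant tensor field or distribution.
\end{lemma}

\begin{proof}
Take its orbit in the corresponding bundle under the flows of $\af$. By the orbit theorem and the assumed invariance, the tangent space of the orbit projects isomorphically onto $T_xM$. Thus the orbit is locally the graph of a section to which all lifts are tangent. Uniqueness follows by moving along the flows.
\end{proof}

\subsection{The invariant geometry}

We use the classification in the following form.

\begin{theorem}[Cartan; \cite{MT,Shnider}]\label{thm:cartan}
Let $L$ be a closed, transitive, infinite dimensional Lie algebra of formal vector fields at $0\in\R^n$. Suppose that the subalgebra $L_0$ of fields vanishing at $0$ is maximal. Then either the linear parts of $L_0$ commute with a complex structure on $\R^n$, or in suitable formal coordinates $L$ is one of the following:
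\begin{itemize}
\item the algebra of all fields;
\item the algebra $S_n$ of fields preserving the standard volume form, or the algebra of fields preserving it up to a constant factor;
\item the algebra $H_n$ of fields preserving the standard symplectic form, or the algebra of fields preserving it up to a constant factor;
\item the algebra of all contact fields.
\end{itemize}
\end{theorem}

In the second and third items the closed derived algebra is $S_n$, respectively $H_n$. Also $S_2=H_2$.

\begin{proposition}\label{prop:geo}
If $G$ is doubly transitive and $\dim\g=\infty$, one of the following holds.
\begin{itemize}
\item[(W$_0$)] Every $2$-jet of a vector field is the jet of an element of $\g$.
\item[(S$_0$)] $n\ge3$, and the flows of $\g$ preserve a flat family of volume forms. The closure $\af$ of $[\g,\g]$ annihilates these forms, its isotropy algebra is $\mathfrak{sl}(T_xM)$, and $\dim[\af,\af]=\infty$.
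\item[(H$_0$)] The same holds for $n\geq 2$ with symplectic forms and $\mathfrak{sp}(T_xM)$.
\item[(K$_0$)] $\g$ preserves a contact structure $D$, and $\h_x\supset\mathrm{Hom}(T_xM/D_x,D_x)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $L$ be the closure of the set of Taylor series of $\g$ at $x$. By transitivity its type does not depend on $x$, and the $k$-jets of $\g$ form a vector subbundle $R^k\subset J^kTM$.

1. Let $D_x\subset T_xM$ be $\h_x$-invariant, and extend it to $D$ by Lemma~\ref{lem:ext}. Take $X,Y\in\g$ with values in $D_x$, and sections $\tilde X,\tilde Y$ of $D$ with the same values at $x$. Expanding $[X-\tilde X,Y-\tilde Y](x)=0$ gives
\begin{equation}\label{eq:levi}
[\tilde X,\tilde Y](x)\equiv-[X,Y](x)\pmod{D_x}.
\end{equation}
Suppose that $L_0\subsetneq P\subsetneq L$ is a subalgebra. Its values at $x$ form a proper nonzero $\h_x$-invariant subspace $D_x$. By \eqref{eq:levi} the bracket tensor $\Lambda^2D\to TM/D$ vanishes at $x$, and by invariance it vanishes nearby. So $D$ is integrable near $x$. Let $f$ be a local first integral with $df(x)\ne0$. For every $X\in\g$ the function $Xf$ is constant along local leaves, which contradicts \eqref{eq:two}. Hence $L_0$ is maximal.

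2. Suppose that, for some $k\ge1$, $R^k$ contains no nonzero jet of the form $v\otimes\xi^{k}$. Then the operator $X\mapsto j^kX\bmod R^k$ has injective symbol. Its kernel is finite dimensional and contains $\g$, a contradiction. Taking $k$ large, we see that $\dim L=\infty$. Taking $k=1$, we see that $\h_x$ contains an element of rank one, so it commutes with no complex structure.

3. Theorem~\ref{thm:cartan} leaves the four listed items. The first gives (W$_0$). In the second and third, the Taylor series of $\af$ and of $[\af,\af]$ are dense in $S_n$ or $H_n$. Lemma~\ref{lem:ext} gives local $\af$-invariant volume forms or nondegenerate $2$-forms, unique up to constant factors. The $2$-forms are closed, since the symplectic algebra has no invariant $3$-form. The flows of $\g$ preserve $\af$, and hence this family.

In the last item, $\h_x$ preserves the contact hyperplane $D_x$ and contains $\mathrm{Hom}(T_xM/D_x,D_x)$: in Darboux coordinates $(q,p,z)$, use the contact Hamiltonians $zq_j$ and $zp_j$. So $D_x$ is the only invariant hyperplane. Its local extensions therefore glue to a global distribution, which is a contact structure by \eqref{eq:levi}.
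\end{proof}

\begin{lemma}\label{lem:inf}
If $G$ is doubly transitive and preserves $\mu$, then $\dim\g=\infty$.
\end{lemma}

\begin{proof}
Suppose not. Write $\mu=|\omega|$ locally. The functions $\omega(X_1,\dots,X_n)\,\omega(Y_1,\dots,Y_n)$ with $X_i,Y_i\in\g$ are globally defined, and they span a finite dimensional $G$-invariant space. The orthogonal projection of $L^2(\mu)$ onto this space has a continuous $G$-invariant kernel. By double transitivity the kernel is constant, so all these functions are constant. Choose $X_1,\dots,X_n\in\g$ independent at one point. They are then independent everywhere, and by Cramer's rule every element of $\g$ is a combination of them with constant coefficients. Thus $\dim\g=n$, contrary to \eqref{eq:two}.
\end{proof}

\section{Invariant spaces of sections and the Main Theorem}\label{sec:proj}

In this section we first show that the orthogonal projection onto an invariant space of sections is almost a local operator (Proposition~\ref{prop:proj}). Then we prove Theorem~\ref{thm:main} by applying this to spaces that are closed under a bracket.

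\subsection{The projection onto an invariant space}

Let $E\to M$ be a Euclidean vector bundle. Suppose that for each $X\in\g$ we are given a first order operator $L_X$ on its sections, with $L_X(fu)=(Xf)u+fL_Xu$. The group $e^{tL_X}$ acts by pull-back along a lift of the flow of $X$. Let $V\subset C^\infty(E)$ be a closed subspace invariant under all these groups. We denote by $\Pi$ the orthogonal projection of $L^2(E,\mu)$ onto the $L^2$-closure of $V$, and put $\Pi^\perp=1-\Pi$.

If $G$ is transitive, we fix $X_1,\dots,X_N\in\Ff_G$ spanning every tangent space, and put
\begin{equation}\label{eq:phi}
\varphi_t=e^{t_1X_1}\circ\cdots\circ e^{t_NX_N},\qquad t\in\R^N .
\end{equation}
There is a neighborhood of $0$ on which $t\mapsto\varphi_t(x)$ is a submersion for all $x$. Below, $\rho$ denotes a smooth probability density with compact support in this neighborhood.

\begin{proposition}\label{prop:proj}
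(1) If $G$ is transitive, $\Pi$ is bounded on every $H^k$ and maps $C^\infty(E)$ onto $V$.

(2) If $G$ is doubly transitive, then $[Z,\Pi]\colon H^1\to L^2$ is compact for every first order differential operator $Z$ with scalar principal symbol.

(3) If moreover $\{\xi\circ A\mid A\in\h_x\}=T_x^*M$ for every $\xi\in T_x^*M\setminus0$, then $\Pi\in\Psi^0$.
\end{proposition}

\begin{proof}
1. Write $L_X=D_X+B_X$, where $D_X$ is skew-adjoint and $B_X=\frac12(L_X+L_X^*)$ is a smooth endomorphism of $E$. The group $U_t=e^{tD_X}$ is unitary, and $\|U_t-e^{tL_X}\|=O(t)$. Since $\Pi^\perp e^{tL_X}\Pi=0$, we have $\|\Pi^\perp U_t\Pi\|=O(t)$. Taking adjoints and replacing $t$ by $-t$, we get $\|[U_t,\Pi]\|=O(t)$. Hence $\Pi$ preserves the domain of $D_X$. On this domain $\Pi^\perp L_X\Pi=0$ and $\Pi L_X^*\Pi^\perp=0$, which gives
\begin{equation}\label{eq:ric}
[D_X,\Pi]=\Pi^\perp D_X\Pi-\Pi D_X\Pi^\perp=-\Pi^\perp B_X\Pi-\Pi B_X\Pi^\perp .
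\end{equation}
Let $\mathcal A$ be the algebra of bounded operators generated by $\Pi$ and the smooth endomorphisms of $E$. By \eqref{eq:ric},
\begin{equation}\label{eq:alg}
[D_X,\mathcal A]\subset\mathcal A\qquad\text{for all }X\in\g .
\end{equation}
Since the $X_i$ span $TM$, induction on $k$ and duality show that every element of $\mathcal A$ is bounded on every $H^k$.

It remains to see that a smooth $u$ with $\Pi u=u$ lies in $V$. Put $Su=\int e^{t_NL_{X_N}}\cdots e^{t_1L_{X_1}}u\,\rho(t)\,dt$. By the submersion property, $S$ has a smooth kernel. It maps $V$ into $V$, and therefore maps the $L^2$-closure of $V$ into $V$. As the support of $\rho$ shrinks to $0$, $Su\to u$ in $C^\infty$. This proves (1).

2. Let $\mathcal B$ be the Besov space $B^{-n/2}_{2,\infty}$ of sections over $M\times M$. It is a real interpolation space between Sobolev spaces, so $\Psi^0$ acts on it. The Schwartz kernel of any bounded operator $T$ on $L^2(E)$ lies in $\mathcal B$. Indeed, the spectral projection $E_\lambda$ of a Laplacian onto frequencies $\le\lambda$ has rank $O(\lambda^n)$, so $E_\lambda TE_\lambda$ has Hilbert--Schmidt norm $O(\lambda^{n/2})$.

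Commutation with $D_X$ acts on kernels as $P_X=D_X\otimes1+1\otimes D_X$. By \eqref{eq:alg}, the kernel $K$ of $\Pi$ therefore satisfies
\begin{equation}\label{eq:iter}
P_{Y_1}\cdots P_{Y_l}K\in\mathcal B\qquad\text{for all }l\text{ and all }Y_i\in\g .
\end{equation}
By \eqref{eq:two}, the principal parts of the $P_X$ span the tangent spaces off the diagonal $\Delta$. So $K$ is smooth off $\Delta$.

It follows that $[f,\Pi]$ is compact for every continuous real function $f$. This is Kasparov's lemma \cite[\S 5.4]{HR}, and we recall the argument. Let $e_j$ be the indicator of $\{j\eps\le f<(j+1)\eps\}$, and put $f_\eps=\sum j\eps\, e_j$. The operator $e_i\Pi e_j$ is compact for $|i-j|\ge2$. So, modulo compact operators, $[f_\eps,\Pi]$ equals $\eps\sum(e_{j+1}\Pi e_j-e_j\Pi e_{j+1})$, whose norm is at most $2\eps$. Let $\eps\to0$.

Now write $Z=\sum f_iD_{X_i}+B$ with $B$ of order zero. Then $[Z,\Pi]$ is the sum of $\sum[f_i,\Pi]D_{X_i}$ and an operator bounded on $L^2$. Both are compact from $H^1$ to $L^2$. This proves (2).

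3. We use the following characterization \cite[Definition 18.2.6 and Theorem 18.2.8]{Hormander}: an operator is in $\Psi^0$ if and only if its kernel stays in $\mathcal B$ under any product of first order differential operators whose principal symbols vanish on the conormal bundle $N^*\Delta$.

The principal symbol of $P_X$ is $i$ times the scalar function
\[
\sigma_X(x,\xi,y,\eta)=\xi(X(x))+\eta(X(y)).
\]
By \eqref{eq:two}, the common zero set of the $\sigma_X$ outside the zero section is $N^*\Delta\setminus0$, which has codimension $2n$. At its points the differentials $d\sigma_X$ span a space of dimension $2n$. Indeed, their $(x,\xi)$-components are $(\xi\circ DX(x),X(x))$, and these take all values by the hypothesis on $\h_x$.

By Hadamard's lemma and a partition of unity on the cosphere bundle, every symbol that is homogeneous of degree one and vanishes on $N^*\Delta$ is a finite sum $\sum a_i\sigma_{Y_i}$, with $a_i$ homogeneous of degree zero. So each operator in the characterization has the form $\sum A_iP_{Y_i}+A_0$ with $A_i\in\Psi^0$. Since $\sigma_X$ is scalar, $[P_X,\Psi^0]\subset\Psi^0$. Any product of such operators is therefore a sum of terms $AP_{Y_1}\cdots P_{Y_l}$ with $A\in\Psi^0$, and (3) follows from \eqref{eq:iter}.
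\end{proof}

\begin{remark}
Recognizing pseudodifferential operators by iterated commutators is an idea of Beals \cite{Beals}. Taylor \cite{Taylor} used the conformal group of the sphere for this purpose. Regularization by averaging over flows is also standard, see e.g.\ \cite[\S 2]{Lempert}. These tools apply here because of \eqref{eq:ric}, which holds although the action on $V$ need not be unitary.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume that $G$ is doubly transitive and $\dim\g=\infty$. In Steps 1--4 we go through the cases of Proposition~\ref{prop:geo}. We shall use one consequence of Proposition~\ref{prop:proj}(1) repeatedly: \emph{a smooth section $u$ that is orthogonal to all smooth $\alpha\perp V$ lies in $V$.} To see this, take $\alpha=\Pi^\perp u$.

\medskip
\noindent\underline{Step 1}. \emph{The cases (H$_0$) and (K$_0$).}
In case (H$_0$), let $E$ be the line bundle whose sections are families of functions $u_U$ with $u_{U'}=cu_U$ wherever $\omega_{U'}=c\,\omega_U$. Let $L_X$ differentiate the functions $u_U$ along $X$, and define $X_u$ by $\iota_{X_u}\omega_U=du_U$. In case (K$_0$), let $E=TM/D$, let $L_X$ be the Lie derivative, and let $X_u$ be the contact field that projects to $u$.

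In both cases the sections of $E$ carry a bracket $\{u,v\}$, the Poisson or the contact bracket. The groups $e^{tL_X}$ preserve it up to constant factors. The space
\[
V=\{u\mid X_u\in\g\}
\]
is closed, invariant, and closed under the bracket. It is infinite dimensional. In case (H$_0$) this holds because the bracket of $X,Y\in\af$ is the Hamiltonian field of $\pm\omega_U(X,Y)$.

For a smooth $\alpha\perp V$, define the differential operator $Z_\alpha$ by $\la\alpha,\{u,v\}\ra=\la u,Z_\alpha v\ra$. Since $V$ is closed under the bracket,
\begin{equation}\label{eq:pzp}
\Pi Z_\alpha\Pi=0 .
\end{equation}
In a Darboux chart write $\la\alpha,u\ra=\int\phi\, u\,dx$. In case (H$_0$) we have $\int\phi\{u,v\}\,dx=\int u\{v,\phi\}\,dx$. So $Z_\alpha$ has order one, and its principal part is the Hamiltonian field of $\phi$, up to a nonvanishing factor.

In case (K$_0$) let $n=2m+1$. The distribution $D$ is spanned by $P_j=\partial_{p_j}$ and $Q_j=\partial_{q_j}+p_j\partial_z$, with $[P_j,Q_j]=\partial_z$, and
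\[
\{u,v\}=uv_z-vu_z+\sum_j(Q_ju\,P_jv-P_ju\,Q_jv).
\]
Integration by parts gives
\begin{equation}\label{eq:contact}
\int\phi\{u,v\}\,dx=\int u\Big((m+2)\phi\, v_z+\phi_zv+\sum_j(P_j\phi\,Q_jv-Q_j\phi\,P_jv)\Big)dx .
\end{equation}
Again $Z_\alpha$ has order one. Its principal part lies in $D$ only where $\phi=0$.

Let $N_x\subset T_xM$ be the span of the principal parts at $x$ of all the $Z_\alpha$. The groups $e^{tL_X}$ permute the smooth functionals that vanish on $V$, and they rescale the bracket. Hence the family $N_x$ is invariant under the flows of $\g$.

Suppose that $N_x=T_xM$ for one, hence every, $x$. Then finitely many $Z_i=Z_{\alpha_i}$ form an elliptic system. By \eqref{eq:pzp} we have $Z_iu=[Z_i,\Pi]u$ for $u\in V$, so
\[
\|u\|_{H^1}\le C\Big(\sum_i\|[Z_i,\Pi]u\|_{L^2}+\|u\|_{L^2}\Big)\qquad(u\in V).
\]
By Proposition~\ref{prop:proj}(2), the $H^1$-unit ball of $V$ is then precompact. This contradicts $\dim V=\infty$. Thus $N_x$ is a proper $\h_x$-invariant subspace.

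In case (K$_0$), every such subspace lies in $D_x$. So $\alpha=0$ by \eqref{eq:contact}.

In case (H$_0$) we get $N_x=0$, so each local function $\phi=\phi_U$ is constant. Suppose that $\alpha\ne0$. Then no $\phi_U$ vanishes. Replacing $\omega_U$ by $c\,\omega_U$ divides $\phi_U$ by $c|c|^{n/2}$, so there is a unique normalization with $\phi_U=1$. The normalized forms glue to a global form, and $u=1$ becomes a section of $E$. It lies in $V$, since $X_u=0$, but $\la\alpha,u\ra\ne0$. This contradiction shows that $\alpha=0$.

In both cases $V=C^\infty(E)$, which gives (H) and (K).

\medskip
\noindent\underline{Step 2}. \emph{The symbol of $\Pi$ in the cases (W$_0$) and (S$_0$).}
Let $E=TM$ with a Riemannian metric, and $L_X=[X,\cdot\,]$. Let $V=\g$ in case (W$_0$) and $V=\af$ in case (S$_0$). Since $\h_x\supset\mathfrak{sl}(T_xM)$, Proposition~\ref{prop:proj}(3) gives $\Pi\in\Psi^0$.

The principal symbol $\pi$ of $\Pi$ is self-adjoint and idempotent modulo $S^{-1}$. Passing to a spectral projection, we may assume that $\pi(x,\xi)$ is an orthogonal projection of $T_xM\otimes\mathbb C$ for large $|\xi|$. That region is connected, so $\pi$ has a constant rank $r$ there. We have $r\geq1$, since otherwise $\Pi$ would be compact.

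For $X\in\g$ we have $\Pi^\perp[L_X,\Pi]=0$. In coordinates, the principal symbol of $[L_X,\Pi]$ is
\begin{equation}\label{eq:sym}
\widehat X\pi-[DX,\pi],\qquad\text{where }\widehat X=X\cdot\partial_x-(\xi\circ DX)\cdot\partial_\xi .
\end{equation}
Let $A(x,\xi)\in\h_x$ be smooth and homogeneous of degree zero, with $\xi\circ A=0$. The bundle $R^1$ is spanned by the jets of finitely many $Y_i\in\g$. So there are smooth $a_i(x,\xi)$, homogeneous of degree zero, with $\sum a_iY_i=0$ and $\sum a_iDY_i=A$. Then $\sum a_i\widehat Y_i=0$, and \eqref{eq:sym} yields
\begin{equation}\label{eq:inv}
(1-\pi)A\pi\in S^{-1}.
\end{equation}

Let $\pi_\infty$ be a limit of $\pi(x_j,\xi_j)$, where $|\xi_j|\to\infty$ and $(x_j,\xi_j/|\xi_j|)\to(x,\xi)$. By \eqref{eq:inv}, the range of $\pi_\infty$ is invariant under every traceless map with image in $\ker\xi$. If the range contains a vector $v$ with $\xi(v)\ne0$, we apply the maps $w\otimes\xi$ with $w\in\ker\xi$. Otherwise the range is a nonzero subspace of $\ker\xi\otimes\mathbb C$, on which $\mathfrak{sl}(\ker\xi)$ acts irreducibly. Either way,
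\begin{equation}\label{eq:range}
\operatorname{range}\pi_\infty\supset\ker\xi\otimes\mathbb C .
\end{equation}
Finally, we regard a smooth $\alpha\perp V$ as a $1$-form. For $X,Y\in V$, integration by parts gives
\begin{equation}\label{eq:br}
0=\int\alpha([X,Y])\,d\mu=\int\big(\alpha(X)\dv Y-\alpha(Y)\dv X-d\alpha(X,Y)\big)\,d\mu .
\end{equation}

\medskip
\noindent\underline{Step 3}. \emph{The case (S$_0$).}
Write $|\omega_U|=e^{f_U}\mu$. The forms $df_U$ glue to a $1$-form $\theta$, and $\dv X=-\theta(X)$ for $X\in V$. Regard $\beta=d\alpha-\theta\wedge\alpha$ as a skew endomorphism of $TM$. Then \eqref{eq:br} says that $\Pi\beta\Pi=0$.

By \eqref{eq:range}, the $2$-form $\beta$ vanishes on every hyperplane $\ker\xi$. Since $n\ge3$, we get $\beta=0$. Thus on a coordinate ball $e^{-f_U}\alpha=d\psi$ for some function $\psi$. If $X$ has compact support in this ball and preserves $\omega_U$, then $\int\alpha(X)\,d\mu=\int X\psi\,|\omega_U|=0$. Hence $X\in V$, which gives (S).

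\medskip
\noindent\underline{Step 4}. \emph{The case (W$_0$).}
By \eqref{eq:range} we have $r\ge n-1$. Suppose that $r=n-1$, and let $\pi_0(x,\xi)$ be the orthogonal projection onto $\ker\xi$. Then $\delta=\pi-\pi_0$ tends to zero uniformly as $|\xi|\to\infty$.

We apply \eqref{eq:inv} with $A=\pi_0$ and take adjoints, obtaining $[\pi,\pi_0]\in S^{-1}$. Therefore
\[
\delta(1-\delta^2)=\pi\pi_0\pi-\pi_0\pi\pi_0\in S^{-1},
\]
and so $\delta\in S^{-1}$. It follows that $T=\dv\circ\,\Pi$ has order zero. Let $\tau$ be its principal symbol.

For $X\in\g$, the identity $\dv[X,Y]=X\dv Y-Y\dv X$ gives
\[
(TL_X-XT)\,\Pi=-d(\dv X)\,\Pi .
\]
The operator $TL_X-XT$ has order zero and principal symbol $-\widehat X\tau-\tau DX$. This symbol vanishes over $x$ if $X$ has zero $1$-jet at $x$. For such $X$, the covector $d(\dv X)(x)$ vanishes on every $\ker\xi$, so it is zero. But by (W$_0$) we may take $X=x_1^2\partial_1+O(|x|^3)$ in coordinates centered at $x$, a contradiction.

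Hence $r=n$, that is, $\Pi=1$ modulo $\Psi^{-1}$. Now \eqref{eq:br} says that $\Pi Z\Pi=0$ for a first order operator $Z$ with principal symbol $i(\alpha\otimes\xi+\xi\otimes\alpha)$. This symbol must vanish, so $\alpha=0$. We obtain (W).

\medskip
\noindent\underline{Step 5}. \emph{The remaining assertions.}
Suppose that one of (W), (S), (H), (K) holds. Then $\g$ contains a field with any prescribed value at a point and with support in any prescribed neighborhood of it. So $\dim\g=\infty$, and $G$ is $k$-transitive for all $k$.

Finally, let $G$ be doubly transitive and preserve $\mu$. By Lemma~\ref{lem:inf}, one of the four cases holds. In the cases (W) and (K), some flow of $\g$ contracts a ball to a point, which is impossible. In the cases (S) and (H), the density of $\mu$ with respect to a local volume is annihilated by all the locally supported fields of the theorem, so it is locally constant. Theorem~\ref{thm:main} is proved. \qed

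\section{Random mappings revisited}\label{sec:rep}

In this section we first approximate a probabilistic morphism by elements of $G$ (Proposition~\ref{prop:weak}). Then we turn the approximation into an exact representation and prove Theorem~\ref{thm:rep}. Finally we treat the Hamiltonian case.

\subsection{Approximation of joint distributions}

\begin{definition}
A \emph{random element of $G$} is a measurable map $F\colon\Omega\times M\to M$, where $(\Omega,\mathbb P)$ is a probability space, such that $F(w,\cdot)\in G$ for every $w\in\Omega$. The \emph{graph measure} of a measurable map $g\colon M\to M$ is $(\mathrm{id},g)_*\mu$.
\end{definition}

\begin{proposition}\label{prop:weak}
Let $G$ be doubly transitive, with $\dim\g=\infty$. Let $\lambda$ be a probability measure on $M\times M$ with first marginal $\mu$. Suppose that either

(i) $G$ preserves $\mu$ and the second marginal of $\lambda$ is $\mu$, or

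(ii) $G$ preserves no smooth measure.

\noindent Then $\lambda$ is a weak limit of graph measures of elements of $G$.
\end{proposition}

\begin{proof}
The nonsingular automorphisms of $(M,\mu)$ act isometrically on the space of finite signed measures that are absolutely continuous with respect to $\mu$. They form a topological group in the strong operator topology. Let $\Gamma$ be the closure of $G$ in this group. It contains the flows of $\g$. Convergence in $\Gamma$ implies weak convergence of graph measures, so we may use elements of $\Gamma$.

Partition $M$ into finitely many Borel sets $A_j$ of small diameter and with nonempty interior. Split each $A_i$ into sets $A_{ij}$ with $\mu(A_{ij})=\lambda(A_i\times A_j)$, and put $C_j=\bigcup_iA_{ij}$. Given $\eps>0$, it suffices to find $g\in\Gamma$ with
\begin{equation}\label{eq:goal}
\sum_j\mu(C_j\setminus g^{-1}A_j)<\eps .
\end{equation}

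1. \emph{The cases (W) and (K).} Use Euclidean balls in case (W). In case (K), use Kor\'anyi balls of the Heisenberg group in Darboux charts. By regularity and Vitali's covering theorem, the sets $C_j$ are approximated in measure by finite unions of closed balls, all pairwise disjoint. By multiple transitivity, some $g_2\in G$ sends the centers of the balls belonging to $C_j$ into the interior of $A_j$, for every $j$.

Each ball is contracted to its center by dilations, which are contact maps in case (K). Cut off their generator, or its contact Hamiltonian, just outside the ball. The resulting flows give $g_1\in\Gamma$ that maps the balls into arbitrarily small neighborhoods of their centers. Then $g=g_2g_1$ satisfies \eqref{eq:goal}.

2. \emph{The cases (S) and (H), locally.} Let $U$ be a coordinate cube in which $\omega_U$ is standard. We claim that $\Gamma$ contains every volume preserving automorphism of $U$, extended by the identity. The argument is of the type used in \cite{Katok,BG}.

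Take a rectangle centered at $0$ in a coordinate plane. In case (H), let the two coordinates be conjugate. Let $\nu$ be a smooth norm whose unit ball lies in the rectangle and almost fills it. The Hamiltonian flow of $\nu^2$ commutes with scalar multiplications. So its nonzero orbits have a common period, and at half the period it equals $-\mathrm{id}$.

Let $h$ be a smooth function of $\nu^2$ supported in the unit ball, with $dh=d(\nu^2)$ on most of that ball. Let $\chi$ be a function of the other coordinates, supported in a box and equal to $1$ on most of it. We use the field $\chi X_h$ in case (S), and the Hamiltonian $\chi h$ in case (H). In the limit we find that $\Gamma$ contains the half-turn of the rectangle times the identity of the box.

The half-turn of two adjacent congruent cubes, followed by the half-turn of each of them, exchanges the cubes by translations. So $\Gamma$ contains all permutations of dyadic cubes of $U$. These are dense among volume preserving automorphisms \cite{Halmos}, and the claim follows.

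3. \emph{The cases (S) and (H), globally.} Suitable multiples of the local volumes glue to a measure $\tilde\mu$ on the universal cover of $M$. Let $A,B\subset M$ be disjoint Borel sets that have relatively compact lifts of equal $\tilde\mu$-measure. Then some element of $\Gamma$ exchanges $A$ and $B$ and fixes all other points.

To see this, cover a compact connected set containing both lifts by finitely many lifted cubes. Cut $A$ and $B$ into finitely many matching pieces, each of small measure and lifting into one cube. Join two matching pieces by a chain of overlapping cubes. In the overlaps, choose sets of the same $\tilde\mu$-measure whose projections are disjoint from each other and from the two pieces. By part 2, consecutive sets are exchanged by involutions $\tau_1,\dots,\tau_l\in\Gamma$. Then $\tau_1\cdots\tau_{l-1}\tau_l\tau_{l-1}\cdots\tau_1$ exchanges the two pieces only.

Under (i), we may take $\tilde\mu$ to be the lift of $\mu$, and $\mu(C_j)=\mu(A_j)$. Finitely many exchanges carry each $C_j$ to $A_j$.

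Under (ii), the deck transformations multiply $\tilde\mu$ by constants. These are not all $1$, since otherwise $\tilde\mu$ would descend to a finite $G$-invariant measure. So they are unbounded. Choose small open balls $U_j\subset A_j$ whose union $U'$ has $\mu(U')<\eps$. Each $U_j$ has lifts of arbitrarily large measure, so we can exchange $C_j\setminus U'$ with a subset of $U_j$. The product of these exchanges satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

\noindent\underline{Step 1}. \emph{Existence.}
In case (1), let $\mathcal C$ be the set of continuous positive doubly stochastic densities; here $\dim\g=\infty$ by Lemma~\ref{lem:inf}. In case (2), assume $\dim\g=\infty$, and let $\mathcal C$ be the set of all $p$ in the theorem. We first show that each $p\in\mathcal C$ is a uniform limit of continuous densities represented in $G$.

Let $t,t'$ be independent with density $\rho$, and let $\varphi_t\in G$ be as in \eqref{eq:phi}. The law of $\varphi_t(x)$ is $s(x,\cdot)\mu$ for a smooth function $s$ on $M\times M$. For $g\in G$, the random element $\varphi_{t'}\circ g\circ\varphi_t$ represents
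\[
q_g(x,y)=\int s(x,x')\,s(g(x'),y)\,d\mu(x').
\]
By Proposition~\ref{prop:weak}, we can let the graph measure of $g$ tend to $p\,\mu\otimes\mu$. By equicontinuity, $q_g$ then converges uniformly to
\[
\iint s(x,x')\,p(x',y')\,s(y',y)\,d\mu(x')\,d\mu(y')
=\mathbb E\big[p(\varphi_t(x),\varphi_{t'}^{-1}(y))\,J_{t'}(y)\big],
\]
where $J_{t'}$ is the Jacobian of $\varphi_{t'}^{-1}$. This tends uniformly to $p$ as the support of $\rho$ shrinks to $0$.

Now put $p_1=p$. Given $p_j\in\mathcal C$, choose a continuous represented density $q_j$ so close to $p_j$ that $p_{j+1}=2p_j-q_j$ is positive. Then $p_{j+1}\in\mathcal C$, and
\[
p=\sum_{j=1}^k2^{-j}q_j+2^{-k}p_{k+1}.
\]
For every $x$, the last term has integral $2^{-k}$ in $y$. Hence $p(x,\cdot)\mu=\sum_j2^{-j}q_j(x,\cdot)\mu$ for every $x$. We choose $j$ with probability $2^{-j}$ and use the random element that represents $q_j$. This represents $p$.

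\medskip
\noindent\underline{Step 2}. \emph{Necessity in (1), and the posterior.}
Let $G$ preserve $\mu$, and let $F$ represent $p$. For $a,b\in C(M)$,
\[
\iint a(x)b(y)p(x,y)\,d\mu\, d\mu=\mathbb E\int a(x)\,b(F(x))\,d\mu(x)=\int\mathbb E\big[a(F^{-1}(y))\big]\,b(y)\,d\mu(y).
\]
So $\int a(x)p(x,y)\,d\mu(x)=\mathbb E[a(F^{-1}(y))]$ for almost every $y$. Both sides are continuous in $y$, so this holds for every $y$. This proves \eqref{eq:post}, and $a=1$ shows that $p$ is doubly stochastic.

\medskip
\noindent\underline{Step 3}. \emph{Necessity in (2).}
Let $\dim\g<\infty$. By \eqref{eq:two}, the map $x\mapsto\{X\in\g\mid X(x)=0\}$ is injective. Composing it with the Pl\"ucker map, we get an equivariant topological embedding $\iota$ of $M$ in a projective space. We may assume that $\iota(M)$ spans this space.

Choose $n$ fields in $\g$ that form a basis at $x$. The composition of their flows gives a chart around $x$ in which $\iota$ is real analytic. Since $M$ is connected, it follows that the preimage of a proper linear subspace is a null set.

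For any sequence $g_j\in G$, a subsequence of the corresponding normalized matrices converges to a matrix $B\ne0$. Along it, $g_j(x)$ converges whenever $\iota(x)$ is outside the kernel of $B$, hence almost everywhere. Thus $G$ is relatively compact for convergence in measure.

Suppose that every $p$ is represented. The measures $p\,\mu\otimes\mu$ are dense in the compact convex set of measures with first marginal $\mu$. So this set is the closed convex hull of the graph measures of $G$. The graph measure of any measurable map is an extreme point of it. By Milman's theorem, every measurable map $M\to M$ is then a limit in measure of elements of $G$. This is impossible, because the space of measurable maps is not compact. Theorem~\ref{thm:rep} is proved. \qed

\subsection{Hamiltonian vector fields}

\begin{corollary}\label{cor:ham}
Let $(M,\omega)$ be a closed connected symplectic manifold with normalized Liouville measure $\mu$, and let $\Ff$ consist of Hamiltonian vector fields. The following are equivalent.

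(1) $G$ is doubly transitive.

(2) $\g$ consists of all Hamiltonian vector fields.

(3) Every continuous positive doubly stochastic density is represented in $G$.

\noindent In this case $G$ is $C^\infty$-dense in the group of Hamiltonian diffeomorphisms.
\end{corollary}

\begin{proof}
Assume (1). Since $\g$ preserves $\omega$, Theorem~\ref{thm:main} gives case (H), with local forms proportional to $\omega$. A partition of unity applied to Hamiltonians gives (2). Conversely, (2) implies \eqref{eq:two}, and hence (1). Theorem~\ref{thm:rep} shows that (1) implies (3).

Assume (3). Taking $p=1$, we see that every orbit has full measure, so $G$ is transitive. Apply Proposition~\ref{prop:proj}(1) to the space $V$ of functions $u$ with $X_u\in\g$. It contains the constants, and it contains some $u\ne0$ of mean zero. Let $\alpha\perp V$ be smooth. For small $\eps>0$, the density $1+\eps\alpha(x)u(y)$ is positive and doubly stochastic. If $F$ represents it, then $u\circ F\in V$, and so
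\[
0=\mathbb E\int\alpha\cdot(u\circ F)\,d\mu=\eps\,\|\alpha\|_{L^2}^2\,\|u\|_{L^2}^2 .
\]
Hence $\alpha=0$, which gives (2). The last assertion follows from (2) by approximating time dependent flows by piecewise autonomous ones.
\end{proof}

\begin{example}
Embed a closed connected symplectic manifold in $\R^N$ in any smooth way. Let $\Ff$ consist of the finitely many Hamiltonian fields of the functions $x_i$ and $x_ix_j$. The differentials of a quadratic polynomial at two distinct points can be prescribed independently, so \eqref{eq:two} holds. These flows therefore generate a $C^\infty$-dense group of Hamiltonian diffeomorphisms. Every continuous positive doubly stochastic density is obtained exactly by running them on a random schedule that does not depend on the initial point. The same schedule, run backwards, samples the posterior.
\end{example}

\begin{remark}
(1) Our schedules use times of both signs. Each is finite, but we obtain no bound on their lengths or on the derivatives of $F$.

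(2) Positivity of $p$ cannot simply be omitted in Theorem~\ref{thm:rep}(2). If all the measures $p(x,\cdot)\mu$ vanish on one nonempty open set, then almost surely $F$ maps a countable dense set into its complement, and $F$ is not onto.

(3) Outside the Hamiltonian case, we do not claim that double transitivity is necessary for the representation property.
\end{remark}

\end{document}
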